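\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\eps}{\epsilon}
\newcommand{\hth}{\widehat\theta}
\newcommand{\hH}{\widehat H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\bf Sharp Bahadur Representation and Outlier Threshold\\ for Online Robust Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online inference for policy evaluation when rewards are heavy-tailed and an adversary replaces $m_n$ of the first $n$ transitions. Liu, Tu, Chen and Zhang (2023) obtained a Bahadur representation and a normal limit under six moments and $m_n=o(n^{1/4})$. We construct a one-pass estimator that takes a bound on the $p$-th moment, for any $p\ge2$, and needs no information on $m_n$. Its Bahadur remainder is $O_{\Pp}\{(m_n/n)^{1-1/p}+1/n\}$. The constant in the first term is within an arbitrarily small factor $1+\eta$ of the best possible for an estimator that is accurate on clean data. We also show that asymptotically normal estimation under a finite $p$-th moment is possible if and only if $m_n=O(n^{(p-2)/(2p-2)})$. For six moments this threshold is $n^{2/5}$. The lower bounds hold for every finite ergodic chain and every linearly independent set of features. Finally, we give deviation bounds for all $p>1$ and online confidence intervals.
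\end{abstract}

\noindent{\it Keywords}: Bahadur representation; adversarial contamination; heavy tails; temporal difference learning; online inference.

\section{Introduction}

A policy is usually evaluated before it is deployed, and the evaluation is most useful when it comes with a confidence interval. The data often arrive as one long dependent trajectory. Some rewards are large because the environment is volatile, while others are large because they were misrecorded or manipulated. A robust procedure must limit the second kind without discarding too much of the first.

Liu, Tu, Chen and Zhang (2023) addressed this problem with ROPE, an online Newton method for a smoothed Huber score with a deterministic threshold $\tau_n$. Write $\alpha_n=m_n/n$ for the fraction of outliers. Their Theorem 1 gives a convergence rate, and their Theorem 4 gives a Bahadur representation under a sixth moment. Both bounds are at least of order
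\[
\alpha_n\tau_n+\tau_n^{-2}\ \ge\ \alpha_n^{2/3},
\]
however light the tails are. Their normal limit therefore needs $m_n=o(n^{1/4})$. Their fastest remainder, of order $d\log n/n$, needs clean data and $\tau_n\gtrsim n^{3/4}$, a tuning for which their normal limit allows no outlier at all. They leave open whether the sixth moment can be weakened.

We improve both theorems by choosing the threshold after the data are seen. Each residual is cut into layers of geometrically increasing width, and only a total for each layer is stored. The estimator keeps the layers from the bottom up until an empirical moment reaches a prescribed budget. Our contributions are as follows.

\begin{itemize}
\item We prove a Bahadur representation and a normal limit under finite variance (Theorem \ref{thm:baha}). A single tuning gives the remainder $O_{\Pp}(1/n)$ on clean data and the optimal additional term under every vanishing contamination level. The adversary may see the whole trajectory and may alter states as well as rewards.
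\item We identify the constant in the contamination term, including its dependence on the chain and the features (Theorems \ref{thm:baha} and \ref{thm:lower}(a)).
\item We determine how many outliers are compatible with a normal limit. Under a finite $p$-th moment, $m_n=O(n^{(p-2)/(2p-2)})$ is sufficient (Proposition \ref{prop:count}) and necessary (Theorem \ref{thm:lower}(b)). Thus three moments already allow $n^{1/4}$ outliers.
\item We give a convergence rate that adapts to the contamination level and to the confidence level (Theorem \ref{thm:rate}). No accurate initial value is needed, and polynomial mixing suffices.
\end{itemize}

These results concern a new estimator whose cost per step is $O(d^2+d\log n)$ for fixed $\eta$. We do not claim them for the ROPE recursion itself.

\subsection{Related Works}

Online inference for temporal difference (TD) learning was studied by Ramprasad et al.\ (2023). Gaussian approximation bounds under Markovian noise appear in Samsonov et al.\ (2025), Wu et al.\ (2025) and Cai et al.\ (2026). These papers treat uncontaminated data. Cayci and Eryilmaz (2023) bound the error of clipped TD under heavy tails. Maity and Mitra (2025) obtain an error of order $\sqrt\alpha+n^{-1/2}$, up to logarithms, under Huber contamination and finite variance, and show that $\sqrt\alpha$ is unavoidable. Their method takes $\alpha$ as an input and reuses past data, and their guarantee concerns mean squared error. The closest work to ours is Liu et al.\ (2023), from which we take the formulation and the form of the covariance estimator.

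Several ideas come from mean estimation with independent data. There the order $\alpha^{1-1/p}$ is known to be optimal and is attained by trimming when $\alpha$ is given; see Lugosi and Mendelson (2021) and Oliveira et al.\ (2025). Proposition \ref{prop:count} uses a layered form of such a rule. Minsker and Ndaoud (2021) combine robustness with asymptotic efficiency, and Kock and Preinerstorfer (2025) study Gaussian approximation for contaminated winsorized means. Jain et al.\ (2022) adapt to unknown $\alpha$ at the cost of a constant factor. Downweighting data until an empirical moment is small is the principle of the filter of Diakonikolas et al.\ (2017). Our function $\omega$ is the resilience modulus of an Orlicz ball (Zhu et al., 2022), and our lower bounds build on the usual two-point argument (Chen et al., 2018). The step that yields the sharp constant in one pass is the deterministic inequality in Lemma \ref{lem:layer}, which we have not found in earlier work.

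\subsection{Paper Organization and Notations}

Section \ref{sec:model} describes the model. Section \ref{sec:method} presents the estimator and the upper and lower bounds. Section \ref{sec:infer} constructs confidence intervals, and Section \ref{sec:end} concludes. The proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|Y\|_q=(\E|Y|^q)^{1/q}$. Clipping at level $M$ is denoted by $T_M(y)=\sgn(y)\min(|y|,M)$, and $y_+=\max(y,0)$. For a convex function $h$, the symbol $h'$ is its right derivative. The constants $C,c>0$ may change from line to line.

\section{Policy Evaluation from a Contaminated Trajectory}\label{sec:model}

A fixed policy generates states $s_i$ and rewards $b_i$. Given features $\phi(s)\in\mathbb R^d$ and a discount factor $\gamma\in[0,1)$, let
\[
X_i=\phi(s_i),\qquad Z_i=\phi(s_i)-\gamma\phi(s_{i+1}),\qquad W_i=(X_i,Z_i,b_i).
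\]
The value of state $s$ is approximated by $\phi(s)^\top\theta^*$, where $\theta^*$ solves the projected Bellman equation (Tsitsiklis and Van Roy, 1997):
\[
H=\E X_1Z_1^\top,\qquad \theta^*=H^{-1}\E X_1b_1 .
\]
The TD errors $\eps_i=Z_i^\top\theta^*-b_i$ satisfy $\E X_i\eps_i=0$. They need not be conditionally centered.

We observe $\widetilde W_i=(\widetilde X_i,\widetilde Z_i,\widetilde b_i)$ in place of $W_i$. The set $\cQ_n=\{i\le n:\widetilde W_i\ne W_i\}$ has at most $m_n=n\alpha_n$ elements. The positions and values of the outliers may depend on $n$ and on the entire clean trajectory. In asymptotic statements $m_n$ is a deterministic sequence.

\section{Online Layered Method for Parameter Estimation}\label{sec:method}

Fix a deterministic initial value $\hth_0$, a unit $\tau_0>0$ and a resolution $\eta\in(0,1]$. The tails are described by convex functions $h_1\ge h_2\ge\cdots$ from $[0,\infty)$ to $[0,\infty)$. Each vanishes on $[0,\tau_0]$ and satisfies $h_n(t)/t\to\infty$ as $t\to\infty$. For $y>0$ let $h_n^{-1}(y)$ be the unique solution of $h_n(t)=y$, and define
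\[
\omega_n(u)=u\,h_n^{-1}(1/u)\quad(u>0),\qquad \omega_n(0)=0 .
\]
Since $h_n(t)/t$ is nondecreasing, so is $\omega_n$. Since $\omega_n(u)/u$ is nonincreasing, $\omega_n$ is subadditive and $\omega_n(Au)\le A\omega_n(u)$ for $A\ge1$. Also $\tau_0u\le\omega_n(u)\le\omega_{n+1}(u)$. The main example is
\begin{equation}\label{eq:poly}
h_n(t)=\{(t-a_n)_+/\sigma\}^p,\qquad \omega_n(u)=\sigma u^{1-1/p}+a_nu,
\end{equation}
where $p>1$, $\sigma>0$ and $a_n\ge\tau_0$ is nondecreasing. In the notation of Liu et al.\ (2023), $p=1+\delta$.

Let $t_0=0$ and $t_\ell=\tau_0(1+\eta)^{\ell-1}$ for $\ell\ge1$. The $\ell$-th layer of a number $y\ge0$ is
\[
\Delta_\ell(y)=\min(y,t_{\ell+1})-\min(y,t_\ell),\qquad\text{so that}\qquad \sum_{\ell\ge0}\Delta_\ell(y)=y .
\]
Put $\rho_i=T_{\tau_0i}(\widetilde Z_i^\top\hth_0-\widetilde b_i)$. The cap $\tau_0i$ serves only to limit the number of layers. At time $n$ we hold
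\begin{equation}\label{eq:sums}
N_\ell=\sum_{i\le n}\Delta_\ell(|\rho_i|),\qquad
S_\ell=\sum_{i\le n}\widetilde X_i\sgn(\rho_i)\Delta_\ell(|\rho_i|),\qquad
\hH_n=\frac1n\sum_{i\le n}\widetilde X_i\widetilde Z_i^\top .
\end{equation}
Give layer $\ell$ the price $w_\ell=h_n'(t_\ell)$. If $\sum_\ell w_\ell N_\ell\le(1+\eta)n$, set $\lambda_\ell=1$ for all $\ell$. Otherwise let $j$ be the first index with $\sum_{\ell\le j}w_\ell N_\ell>(1+\eta)n$, and set
\begin{equation}\label{eq:lambda}
\lambda_\ell=1\ \ (\ell<j),\qquad
\lambda_j=\frac{(1+\eta)n-\sum_{\ell<j}w_\ell N_\ell}{w_jN_j},\qquad
\lambda_\ell=0\ \ (\ell>j).
\end{equation}
The estimator is
\begin{equation}\label{eq:est}
\hth_n=\hth_0-\hH_n^{-1}G_n,\qquad G_n=\frac1n\sum_\ell\lambda_\ell S_\ell ,
\end{equation}
with $\hth_n=\hth_0$ if $\hH_n$ is singular. When nothing is capped or discarded, this is the least-squares TD estimator of Bradtke and Barto (1996).

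\begin{algorithm}[h]
\caption{Layered Online Policy Evaluation (LOPE)}
\begin{algorithmic}[1]
\REQUIRE $\hth_0$, $\tau_0$, $\eta$, the functions $h_n$, and the stream $\widetilde W_1,\widetilde W_2,\dots$
\FOR{$n=1,2,\dots$}
\STATE Compute $\rho_n$, update the sums \eqref{eq:sums}, and discard $\widetilde W_n$.
\STATE Scan the layers upward to find the weights $\lambda_\ell$.
\STATE Output $\hth_n$ from \eqref{eq:est}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Only $O(\eta^{-1}\log n)$ layers are nonempty. A QR factorization of $n\hH_n$ can be updated after a rank-one change in $O(d^2)$ operations, even when the matrix is singular (Golub and Van Loan, 2013, Section 6.5). Storage and work per step are therefore $O(d^2+d\eta^{-1}\log n)$.

\subsection{Convergence Rate of LOPE}\label{sec:rate}

Let $\varphi(k)$ be the supremum of $|\Pp(A'\mid A)-\Pp(A')|$ over all $i$, all events $A$ of positive probability determined by $W_1,\dots,W_i$, and all events $A'$ determined by $W_{i+k},W_{i+k+1},\dots$

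\begin{condition}\label{c:mix}
The sequence $(W_i)$ is stationary and $\Gamma=1+\sum_{k\ge1}\varphi(k)^{1/2}<\infty$.
\end{condition}

\begin{condition}\label{c:bdd}
There are bounded sets $\mathcal X,\mathcal Z\subset\mathbb R^d$ with $X_i,\widetilde X_i\in\mathcal X$ and $Z_i,\widetilde Z_i\in\mathcal Z$.
\end{condition}

\begin{condition}\label{c:H}
The matrix $H$ is nonsingular.
\end{condition}

These follow from the first three conditions of Liu et al.\ (2023), with their mixing condition applied to the rewards as well, as it is in their proofs. Next let $D=\sup_{z\in\mathcal Z}|z^\top(\hth_0-\theta^*)|$.

\begin{condition}\label{c:tail}
At the sample size $n$ under consideration, $\E h_n(|\eps_1|+D)\le1$.
\end{condition}

For the functions \eqref{eq:poly} this can be met in two ways. If bounds $\|\eps_1\|_p\le\sigma$ and $D\le a$ are available, the constant choice $a_n=\max(a,\tau_0)$ works for every $n$. Otherwise let $a_n\to\infty$, as slowly as desired. Then $\E|\eps_1|^p<\infty$ implies Condition \ref{c:tail} for all large $n$ by dominated convergence, \emph{whatever $\sigma$ and $\hth_0$ are}. So the moment assumption of Liu et al.\ (2023) suffices, and its constant need not be known.

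We measure errors through a fixed nonzero matrix $B$ with $d$ columns. The choice $B=I$ gives the Euclidean error, and $B=\phi(s)^\top$ gives the error in the value of state $s$. Define
\[
\kappa_B=\sup_{y\in\mathcal X}|BH^{-1}y|,\qquad L=\sup_{z\in\mathcal Z}|z|,\qquad K=\kappa_IL,
\]
and let $J$ be an upper bound on $\E(|\eps_1|+D)/\tau_0$. Note that $K\ge\|H^{-1}H\|=1$.

\begin{theorem}\label{thm:rate}
Assume Conditions \ref{c:mix}--\ref{c:tail}, and let $\|\eps_1\|_q<\infty$ for some $q\in(1,2]$. There are $C,c>0$, depending only on $\Gamma,\eta,J$, such that the following holds for every $x\ge1$. With probability at least $1-6e^{-x}$, simultaneously for all contaminations with $K(\alpha_n+\sqrt{x/n})\le c$,
\[
|B(\hth_n-\theta^*)|\le C\kappa_Be_n(x),\qquad
e_n(x)=\|\eps_1\|_q\Big(\frac xn\Big)^{1-1/q}+\omega_n\Big(\alpha_n+\frac xn\Big).
\]
\end{theorem}

The algorithm uses neither $\alpha_n$ nor $x$. A union bound gives a statement for all iterates.

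\begin{corollary}\label{cor:rate}
Assume Conditions \ref{c:mix}--\ref{c:H}. Use \eqref{eq:poly} with $a_n=O(\log n)$, and let Condition \ref{c:tail} hold for all large $n$. For each $\nu>0$ there is $C$ such that, for all large $n_0$, with probability at least $1-Cn_0^{-\nu}$,
\[
|\hth_n-\theta^*|\le C\Big\{\Big(\frac{\log n}n\Big)^{\min(1-1/p,\,1/2)}+\alpha_n^{1-1/p}+a_n\alpha_n\Big\}
\]
for all $n\ge n_0$ with $\alpha_n\le c/(2K)$.
\end{corollary}

For comparison, the bound in Theorem 1 of Liu et al.\ (2023) is at least a constant times
\[
\sqrt d\,\Big\{\alpha_n\tau_n+\tau_n^{-\min(p-1,2)}+\sqrt{\log n/n}+\tau_n\log^2n/n\Big\}.
\]
We have $u^{1-1/p}\le u\tau+\tau^{1-p}$ for all $u,\tau>0$. Hence one run of LOPE does at least as well as this bound for every polynomially growing $\tau_n$. For $p>3$ the exponent of $\alpha_n$ is strictly better than any choice of $\tau_n$ gives.

\subsection{Asymptotic Normality and Bahadur Representation}\label{sec:baha}

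Define the Bahadur remainder $R_n$ by
\begin{equation}\label{eq:R}
\hth_n-\theta^*=-H^{-1}\frac1n\sum_{i=1}^nX_i\eps_i+R_n .
\end{equation}
The sum runs over the clean sample, so the adversary cannot affect it. When $\E\eps_1^2<\infty$, its long-run covariance matrix is
\[
\Sigma=\Sigma_0+\sum_{k\ge1}(\Sigma_k+\Sigma_k^\top),\qquad \Sigma_k=\E\,\eps_{k+1}\eps_1X_{k+1}X_1^\top .
\]

\begin{theorem}\label{thm:baha}
Assume Conditions \ref{c:mix}--\ref{c:H}.

{\rm(a)} Fix a clean law with $\E\eps_1^2<\infty$ for which Condition \ref{c:tail} holds for all large $n$. If $\alpha_n\to0$, then
\begin{equation}\label{eq:main}
|BR_n|\le\{2(1+\eta)+o_{\Pp}(1)\}\,\kappa_B\,\omega_n(\alpha_n)+O_{\Pp}(1/n).
\end{equation}
If moreover $\sqrt n\,\omega_n(\alpha_n)\to0$, then
\begin{equation}\label{eq:clt}
\sqrt n(\hth_n-\theta^*)\xrightarrow{d}\mathcal N(0,H^{-1}\Sigma H^{-\top}).
\end{equation}

{\rm(b)} In the setting of Theorem \ref{thm:rate}, let $\xi\in(0,1)$. There are $C,c>0$, depending only on $\Gamma,\eta,J,\xi$, such that with probability at least $1-\xi$, for all contaminations with $K(\alpha_n+n^{-1/2})\le c$,
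\[
|BR_n|\le2\kappa_B\{(1+\eta)\omega_n(\alpha_n)+D\alpha_n\}
+C\kappa_B\{\omega_n(1/n)+K(\alpha_n+n^{-1/2})e_n(1)\}.
\]
\end{theorem}

\begin{remark}[Comparison with ROPE]\rm
Suppose only that $\E|\eps_1|^p<\infty$ for some $p\ge2$, and use \eqref{eq:poly} with $a_n=\tau_0\log(n+2)$. Part (a) gives
\[
R_n=O_{\Pp}(\alpha_n^{1-1/p}+\alpha_n\log n+1/n),
\]
and \eqref{eq:clt} holds whenever $m_n=o(n^{(p-2)/(2p-2)})$. Under the six moments assumed by Liu et al.\ (2023), the exponent of $\alpha_n$ improves from $2/3$ to $5/6$, and the number of outliers improves from $o(n^{1/4})$ to $o(n^{2/5})$. The same tuning removes the logarithm from the clean-data remainder in their Proposition 5. Their linear term is written with the opposite sign and omits the indices in $\cQ_n$. By H\"older's inequality this omission changes it by only $O_{\Pp}(\alpha_n^{1-1/p})$.

Lighter tails allow more outliers. If $\E\exp(\eps_1^2/\sigma^2)<\infty$, take $h_n(t)=\exp\{(t-a_n)_+^2/\sigma^2\}-1$ with $a_n=\tau_0\sqrt{\log(n+2)}$. Then \eqref{eq:clt} holds for $m_n=o(\sqrt{n/\log n})$.
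\end{remark}

Theorem \ref{thm:baha} uses information on the tails and none on $m_n$. The same stored sums also serve when a bound on $m_n$ is known and nothing is known about the tails.

\begin{proposition}\label{prop:count}
Assume Conditions \ref{c:mix}--\ref{c:H}, and let $\max(m_n,1)\le k_n=o(n)$. In \eqref{eq:est} use the weights $\lambda_\ell=\mathbf 1\{N_\ell>2k_n(t_{\ell+1}-t_\ell)\}$. Then for every $p\ge2$ and every fixed clean law with $\E|\eps_1|^p<\infty$,
\[
R_n=o_{\Pp}\{(k_n/n)^{1-1/p}\}.
\]
In particular, \eqref{eq:clt} holds if $k_n=O(n^{(p-2)/(2p-2)})$.
\end{proposition}

\subsection{Optimality of the Remainder and the Outlier Threshold}\label{sec:lower}

Fix any stationary, irreducible and aperiodic chain on a finite state space, and any features for which $H$ is nonsingular. Take $\mathcal X=\{\phi(s)\}$ and $\mathcal Z=\{\phi(s)-\gamma\phi(s')\}$. A \emph{reward law} specifies the distribution of $b_i$ given $s_i$, the rewards being independent given the states. Conditions \ref{c:mix}--\ref{c:H} then hold, with a bound on $\Gamma$ that does not depend on the reward law. In the next theorem an estimator may know the chain and $m_n$, and may store all the data. Its remainder is defined by \eqref{eq:R}.

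\begin{theorem}\label{thm:lower}
{\rm(a)} Let $h_n=h$ and $\omega_n=\omega$ for all $n$, let $\hth_0=0$, and suppose $m_n\to\infty$ and $\alpha_n\to0$. For large $n$ there are reward laws $P_n^+,P_n^-$ satisfying Condition \ref{c:tail}, a coupling of their samples, and a contamination of at most $m_n$ rewards under $P_n^+$, such that every estimator satisfies
\[
|BR_n^+|+|BR_n^-|\ge\{2-o_{\Pp}(1)\}\,\kappa_B\,\omega(\alpha_n).
\]
Here $R_n^+$ is its remainder on the contaminated sample from $P_n^+$, and $R_n^-$ is its remainder on the clean sample from $P_n^-$.

{\rm(b)} Let $p\ge2$, $v\neq0$ and $\limsup_n m_n/n^{(p-2)/(2p-2)}=\infty$. For every sequence of estimators there is one reward law, not depending on $n$, with $\E(|\eps_1|^p\mid X_1,Z_1)$ bounded, and there are contaminations of at most $m_n$ rewards, under which $\sqrt n\,v^\top(\hth_n-\theta^*)$ is not bounded in probability. The positions of the outliers can be chosen independently of the clean data.
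\end{theorem}

To read part (a), take \eqref{eq:poly} with constant $a_n=a$, and consider all reward laws satisfying Condition \ref{c:tail}. They have $\|\eps_1\|_p\le a+\sigma$ and $D\le a+\sigma$. Theorem \ref{thm:baha}(b) with $q=\min(p,2)$ shows that, uniformly over these laws, LOPE satisfies
\[
|BR_n|\le\{2(1+\eta)+o_{\Pp}(1)\}\kappa_B\sigma\alpha_n^{1-1/p}+O_{\Pp}(n^{1/p-1}).
\]
Since $m_n\to\infty$, its remainder on clean data is uniformly $o_{\Pp}(\alpha_n^{1-1/p})$. By part (a), no estimator with this property has a constant below $2\kappa_B\sigma$.

Part (b) and Proposition \ref{prop:count} together give the threshold. An estimator that satisfies \eqref{eq:clt} under every reward law with finite $p$-th moment, and under every contamination of size $m_n$, exists \emph{if and only if} $m_n=O(n^{(p-2)/(2p-2)})$.

\section{Long-Run Covariance Estimation and Online Confidence Intervals}\label{sec:infer}

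We use the lag-window estimator of Liu et al.\ (2023), with a logarithmic clipping level that is separate from the point estimator. Let $u_i=\tau_0\log(i+2)$ and $\widehat g_i=\widetilde X_iT_{u_i}(\widetilde Z_i^\top\hth_{i-1}-\widetilde b_i)$, where $\hth_i$ are the LOPE iterates. Set
\begin{equation}\label{eq:sig}
\widehat\Sigma_n=\frac1n\sum_{i=1}^n\Big\{\widehat g_i\widehat g_i^\top+\sum_{k=1}^{\lfloor\log i\rfloor}(\widehat g_i\widehat g_{i-k}^\top+\widehat g_{i-k}\widehat g_i^\top)\Big\}.
\end{equation}
An update costs $O(d^2+d\log n)$. For $v\in\mathbb R^d$ let $\widehat\sigma_v^2=(v^\top\hH_n^{-1}\widehat\Sigma_n\hH_n^{-\top}v)_+$, and let $z_{1-\xi/2}$ be the standard normal quantile.

\begin{theorem}\label{thm:cov}
Under the assumptions for \eqref{eq:main}, if $\omega_n(\alpha_n)\log^3n\to0$, then $\widehat\Sigma_n\to\Sigma$ in probability. Consequently, if $\sqrt n\,\omega_n(\alpha_n)\to0$ and $v^\top H^{-1}\Sigma H^{-\top}v>0$, then
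\[
\Pp\big(|v^\top(\hth_n-\theta^*)|\le z_{1-\xi/2}\,\widehat\sigma_v/\sqrt n\big)\to1-\xi .
\]
\end{theorem}

Thus the interval is valid under the conditions that give the normal limit. With $p=2$ and $a_n=\tau_0\log(n+2)$ in \eqref{eq:poly}, $\widehat\Sigma_n$ is consistent whenever $\E\eps_1^2<\infty$ and $\alpha_n\log^6n\to0$. It can therefore also be paired with the estimator of Proposition \ref{prop:count}, which gives valid intervals up to and including the threshold.

\section{Concluding Remarks}\label{sec:end}

Storing residuals by layers lets an online procedure choose its clipping level afterwards. This gives a Bahadur representation under finite variance, a sharp constant for the contamination term, and the exact number of outliers that inference can tolerate. The constant is sharp for a bound on the unconditional moment of the TD error. Under a conditional moment bound the rate and the threshold are unchanged, but we have not determined the best constant. The paper is theoretical, and the finite-sample choice of $\sigma$ and $a_n$ remains to be studied numerically.

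\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Billingsley, P. (1968). \emph{Convergence of Probability Measures}. Wiley.
\item Bradtke, S. and Barto, A. (1996). Linear least-squares algorithms for temporal difference learning. \emph{Machine Learning} 22.
\item Cai, Z., Qin, Y. and Zhang, Z. (2026). Berry--Esseen bounds for stochastic approximation with Markovian noise. arXiv:2610.35538.
\item Cayci, S. and Eryilmaz, A. (2023). Provably robust temporal difference learning for heavy-tailed rewards. \emph{NeurIPS}.
\item Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46.
\item Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. and Stewart, A. (2017). Being robust (in high dimensions) can be practical. \emph{ICML}.
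\item Golub, G. and Van Loan, C. (2013). \emph{Matrix Computations}, 4th ed. Johns Hopkins.
\item Jain, A., Orlitsky, A. and Ravindrakumar, V. (2022). Robust estimation algorithms don't need to know the corruption level. arXiv:2202.05453.
\item Kock, A. B. and Preinerstorfer, D. (2025). High-dimensional Gaussian and bootstrap approximations for robust means. Preprint.
\item Liu, W., Tu, J., Chen, X. and Zhang, Y. (2023). Online estimation and inference for robust policy evaluation in reinforcement learning. arXiv:2310.02581.
\item Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. \emph{Ann. Statist.} 49.
\item Maity, S. and Mitra, A. (2025). Adversarially-robust TD learning with Markovian data: finite-time rates and fundamental limits. \emph{AISTATS}; arXiv:2502.04662.
\item Minsker, S. and Ndaoud, M. (2021). Robust and efficient mean estimation: an approach based on the properties of self-normalized sums. \emph{Electron. J. Stat.} 15.
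\item Oliveira, R., Orenstein, P. and Rico, Z. (2025). Finite-sample properties of the trimmed mean. arXiv:2501.03694.
\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22.
\item Ramprasad, P., Li, Y., Yang, Z., Wang, Z., Sun, W. and Cheng, G. (2023). Online bootstrap inference for policy evaluation in reinforcement learning. \emph{J. Amer. Statist. Assoc.} 118.
\item Samson, P.-M. (2000). Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes. \emph{Ann. Probab.} 28.
\item Samsonov, S., Sheshukova, M., Moulines, E. and Naumov, A. (2025). Statistical inference for linear stochastic approximation with Markovian noise. arXiv:2505.19102.
\item Tsitsiklis, J. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. \emph{IEEE Trans. Automat. Control} 42.
\item Wu, W., Wei, Y. and Rinaldo, A. (2025). Uncertainty quantification for Markov chain induced martingales with application to temporal difference learning. arXiv:2502.13822.
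\item Zhu, B., Jiao, J. and Steinhardt, J. (2022). Generalized resilience and robust statistics. \emph{Ann. Statist.} 50.
\end{list}

\section{Appendix}

\subsection{Technical Lemmas}

We use three published results.
\begin{itemize}
\item If $Y$ is a function of $W_1,\dots,W_i$ and $Y'$ is a function of $W_{i+k},W_{i+k+1},\dots$, then
\begin{equation}\label{eq:covineq}
|\mathrm{Cov}(Y,Y')|\le2\varphi(k)^{1/2}\|Y\|_2\|Y'\|_2
\end{equation}
(Billingsley, 1968, (20.23)). In particular $\mathrm{Var}\sum_{i\le n}g(W_i)\le4\Gamma n\,\E g(W_1)^2$.
\item Under Condition \ref{c:mix}, if $g(W_1)$ is centered and square integrable, then $n^{-1/2}\sum_{i\le n}g(W_i)$ is asymptotically normal with the long-run variance, which may be zero (Billingsley, 1968, Theorem 20.1).
\item For martingale differences $d_i$ in a Hilbert space and $t\ge2$, with an absolute constant $C$,
\begin{equation}\label{eq:pin}
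\Big\|\sum_id_i\Big\|_t\le C\sqrt t\,\Big\|\Big\{\sum_i\E(|d_i|^2\mid\text{past})\Big\}^{1/2}\Big\|_t+Ct\,\big\|\max_i|d_i|\big\|_t
\end{equation}
(Pinelis, 1994, Theorem 4.1).
\end{itemize}

The first lemma is a Bernstein inequality of the type proved by Samson (2000). We include a short proof of the form we need.

\begin{lemma}\label{lem:bern}
Assume Condition \ref{c:mix}. Let $Y_i$ be a function of $W_i$ with values in a Euclidean space. Suppose $|Y_i|\le M$, and put $V=\sum_{i\le n}\E|Y_i|^2$. There is an absolute constant $C_0\ge1$ such that, for $x\ge1$,
\[
\Pp\Big\{\Big|\sum_{i\le n}(Y_i-\E Y_i)\Big|>C_0\Gamma^2(\sqrt{Vx}+Mx)\Big\}\le e^{-x}.
\]
\end{lemma}

\begin{proof}
Let $\E_i$ denote expectation given $W_1,\dots,W_i$, with $\E_i=\E$ for $i\le0$, and put $\varphi(0)=1$. Define
\[
A=\max_{0\le k\le n}\Big\|\sum_i\E_{i-k}|Y_i|^2\Big\|_{2x},\qquad\text{so that}\quad V\le A<\infty .
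\]
Let $\zeta_i$ be any function of $W_i$ with $|\zeta_i|\le|Y_i|$. The conditional law of $W_i$ given $W_1,\dots,W_{i-l}$ differs from its marginal law by a signed measure of total variation norm at most $2\varphi(l)$. Using the Cauchy--Schwarz inequality for the second bound, we get
\[
|\E_{i-l}\zeta_i-\E\zeta_i|\le2\varphi(l)M,\qquad
|\E_{i-l}\zeta_i-\E\zeta_i|^2\le2\varphi(l)(\E_{i-l}|Y_i|^2+\E|Y_i|^2).
\]
For fixed $l$, the variables $\E_{i-l}\zeta_i-\E_{i-l-1}\zeta_i$ are martingale differences in $i$. They are bounded by $4\varphi(l)M$, and their conditional second moments sum to at most $2\varphi(l)(\sum_i\E_{i-l-1}|Y_i|^2+V)$. Apply \eqref{eq:pin} with $t=2x$ and sum over $l=k,\dots,n-1$. This gives, for $0\le k\le n$,
\begin{equation}\label{eq:boot}
\Big\|\sum_i(\E_{i-k}\zeta_i-\E\zeta_i)\Big\|_{2x}\le C\Gamma(\sqrt{xA}+xM).
\end{equation}
The choice $\zeta_i=|Y_i|^2/M$ yields $A\le V+C\Gamma M(\sqrt{xA}+xM)$, and hence $A\le2V+C\Gamma^2xM^2$. Now take $\zeta_i=Y_i$ and $k=0$ in \eqref{eq:boot}, and apply Markov's inequality.
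\end{proof}

The next lemma is the main step. Outliers can use up the budget and so cause clean residuals to be cut. The lemma shows that this loss fits within the same bound as their direct effect.

\begin{lemma}\label{lem:layer}
Let $y_1,\dots,y_n\ge0$ satisfy $\sum_ih_n(y_i)\le(1+\eta)n$. Suppose $y_i=|\rho_i|$ outside a set $\cQ$ of size $m$. Put $z_i=\sum_\ell\lambda_\ell\Delta_\ell(|\rho_i|)$, with the LOPE weights. Then
\[
\sum_{i\in\cQ}(y_i+z_i)+\sum_{i\notin\cQ}(y_i-z_i)\le2(1+\eta)\,n\,\omega_n(m/n).
\]
\end{lemma}

\begin{proof}
Write $h=h_n$, $F=(1+\eta)n$ and $f(y)=\sum_\ell w_\ell\Delta_\ell(y)$. The function $f$ is convex and nondecreasing, $f(0)=0$, and its slope on $(t_\ell,t_{\ell+1})$ is $w_\ell$. For $u$ in this interval, $h'(u/(1+\eta))\le w_\ell\le h'(u)$; when $\ell=0$ all three numbers vanish. Integrating,
\begin{equation}\label{eq:fh}
f(t)\le h(t),\qquad f((1+\eta)t)\ge(1+\eta)h(t).
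\end{equation}
In particular $\sum_if(y_i)\le F$. The form of the weights gives $\Delta_\ell(z_i)=\lambda_\ell\Delta_\ell(|\rho_i|)$. Hence $\sum_if(z_i)=\sum_\ell\lambda_\ell w_\ell N_\ell\le F$, with equality in case \eqref{eq:lambda}.

If $m=0$, then $\sum_\ell w_\ell N_\ell=\sum_if(y_i)\le F$, so $z_i=y_i$ for all $i$ and we are done. Let $m\ge1$, and let $t^*$ be the unique solution of $f(t^*)=F/m$. By \eqref{eq:fh}, $t^*\le(1+\eta)h^{-1}(n/m)$. Let $\bar y,\bar z$ be the averages of $y_i,z_i$ over $\cQ$, and let $S=\sum_{i\notin\cQ}(y_i-z_i)\ge0$. It suffices to show that
\[
\bar z\le t^*\qquad\text{and}\qquad\bar y+S/m\le t^* .
\]
Jensen's inequality gives $\bar y,\bar z\le t^*$, which settles the case $S=0$.

Suppose $S>0$. Then \eqref{eq:lambda} applies, $w_j>0$, and $z_i\le t_{j+1}$ for all $i$. If $i\notin\cQ$ and $z_i<y_i$, then $z_i\ge t_j$, so $f$ has slope at least $w_j$ on $[z_i,y_i]$. Since $\sum_if(y_i)\le F=\sum_if(z_i)$,
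\[
w_jS\le\sum_{i\notin\cQ}\{f(y_i)-f(z_i)\}\le\sum_{i\in\cQ}\{f(z_i)-f(y_i)\}.
\]
Choose $u\in[0,t_{j+1}]$ with $f(u)=m^{-1}\sum_{i\in\cQ}f(z_i)$. Then $u\le t^*$. The last display and Jensen's inequality give $f(u)-f(\bar y)\ge w_jS/m>0$, so $\bar y<u$. The slope of $f$ on $[0,t_{j+1}]$ is at most $w_j$, and therefore $u-\bar y\ge S/m$. Thus $\bar y+S/m\le u\le t^*$.
\end{proof}

From now on write
\[
\beta=\hth_0-\theta^*,\qquad r_i=Z_i^\top\hth_0-b_i=\eps_i+Z_i^\top\beta,\qquad H_n=\frac1n\sum_{i\le n}X_iZ_i^\top,
\]
\[
E_n=H^{-1}(\hH_n-H),\qquad U_n=H^{-1}(G_n-\hH_n\beta).
\]
Note that $|r_i|\le|\eps_i|+D$. The sums $\hH_n$ and $H_n$ differ only on $\cQ_n$, so
\begin{equation}\label{eq:Hdiff}
\|BH^{-1}(\hH_n-H_n)\|\le2\kappa_BL\alpha_n,\qquad |BH^{-1}(\hH_n-H_n)\beta|\le2\kappa_BD\alpha_n .
\end{equation}
If $\|E_n\|\le1/2$, then $\hH_n$ is invertible and $(I+E_n)(\hth_n-\theta^*)=-U_n$. In that case
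\begin{equation}\label{eq:solve}
|\hth_n-\theta^*|\le2|U_n|,\qquad
R_n=-\Big(U_n-H^{-1}\frac1n\sum_iX_i\eps_i\Big)-E_n(\hth_n-\theta^*).
\end{equation}
Finally, for any real numbers $r_i^\circ$, put $\eps_i^\circ=r_i^\circ-Z_i^\top\beta$. Then
\begin{equation}\label{eq:U}
U_n-H^{-1}\frac1n\sum_iX_i\eps_i^\circ=H^{-1}\Big(G_n-\frac1n\sum_iX_ir_i^\circ\Big)-H^{-1}(\hH_n-H_n)\beta .
\end{equation}
The identities \eqref{eq:solve} and \eqref{eq:U} hold for any choice of weights.

\begin{lemma}\label{lem:U}
Suppose $\sum_{i\le n}h_n(|r_i^\circ|)\le(1+\eta)n$, and $\rho_i=r_i^\circ$ outside a set $\cQ\supseteq\cQ_n$ of size at most $m$. Then LOPE satisfies
\[
\Big|B\Big(U_n-H^{-1}\frac1n\sum_iX_i\eps_i^\circ\Big)\Big|\le2\kappa_B\{(1+\eta)\omega_n(m/n)+D\alpha_n\}.
\]
\end{lemma}

\begin{proof}
Let $y_i=|r_i^\circ|$ and let $z_i$ be as in Lemma \ref{lem:layer}, so that $nG_n=\sum_i\widetilde X_i\sgn(\rho_i)z_i$. The norm of $BH^{-1}\{\widetilde X_i\sgn(\rho_i)z_i-X_ir_i^\circ\}$ is at most $\kappa_B(y_i+z_i)$ for $i\in\cQ$, and at most $\kappa_B(y_i-z_i)$ otherwise. Now combine Lemma \ref{lem:layer} with \eqref{eq:Hdiff} and \eqref{eq:U}.
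\end{proof}

\subsection{Proof of Results in Section \ref{sec:rate}}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
We treat the few large clean residuals as additional outliers. Put $A=(2C_0\Gamma^2/\eta)^2$ and take $c\le A^{-1/2}$. Since $K\ge1$, there is nothing to prove unless $n\ge Ax$. Let
\[
M=h_n^{-1}\{n/(Ax)\},\qquad r_i^\circ=T_M(r_i).
\]
Then $Mx/n\le\omega_n(x/n)$. Condition \ref{c:tail} gives $\E h_n(|r_i|)\le1$ and $D\le h_n^{-1}(1)\le M$. The map $T_M$ is $1$-Lipschitz and fixes $Z_i^\top\beta$, so $|\eps_i^\circ|\le\min(|\eps_i|,2M)$. For $t\ge M$ we have $t\le Mh_n(t)/h_n(M)$. Therefore
\begin{equation}\label{eq:trunc}
\Pp(|r_i|>M)\le Ax/n,\qquad \E|\eps_i-\eps_i^\circ|=\E(|r_i|-M)_+\le AMx/n\le A\omega_n(x/n).
\end{equation}
Lemma \ref{lem:bern} shows that each of the following bounds fails with probability at most $e^{-x}$. The last two are used for both $B'=B$ and $B'=I$, which makes six events in all.

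(i) The variables $h_n(|r_i^\circ|)$ are bounded by $n/(Ax)$ and have mean at most $1$, so $V\le n^2/(Ax)$. Hence
\[
\sum_ih_n(|r_i^\circ|)\le n+C_0\Gamma^2n(A^{-1/2}+A^{-1})\le(1+\eta)n .
\]

(ii) By \eqref{eq:trunc} and $\sum_i\Pp(|r_i|>\tau_0i)\le J$, the set $\cQ'=\{i\le n:|r_i|>\min(M,\tau_0i)\}$ has expected size at most $Ax+J$. Applying the lemma to its indicators gives $|\cQ'|\le Cx$.

(iii) The vectors $B'H^{-1}X_i\eps_i^\circ$ are bounded by $2\kappa_{B'}M$ and have $V\le n\kappa_{B'}^2(2M)^{2-q}\|\eps_1\|_q^q$. Thus
\[
\frac{\sqrt{Vx}}n\le\kappa_{B'}\Big\{\|\eps_1\|_q\Big(\frac xn\Big)^{1-1/q}\Big\}^{q/2}\Big(\frac{2Mx}n\Big)^{1-q/2}\le2\kappa_{B'}\Big\{\|\eps_1\|_q\Big(\frac xn\Big)^{1-1/q}+\omega_n\Big(\frac xn\Big)\Big\}.
\]
Their mean has norm at most $A\kappa_{B'}\omega_n(x/n)$, by \eqref{eq:trunc} and $\E X_i\eps_i=0$. Hence, for every $\alpha_n$,
\[
\Big|B'H^{-1}\frac1n\sum_iX_i\eps_i^\circ\Big|\le C\kappa_{B'}e_n(x).
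\]

(iv) The matrices $B'H^{-1}X_iZ_i^\top$ have Frobenius norm at most $\kappa_{B'}L$. Hence $\|B'H^{-1}(H_n-H)\|\le C\kappa_{B'}L\sqrt{x/n}$.

These events involve only the clean data. Suppose they all occur. By (iv) and \eqref{eq:Hdiff},
\begin{equation}\label{eq:E}
\|B'E_n\|\le C\kappa_{B'}L(\alpha_n+\sqrt{x/n}),
\end{equation}
so $\|E_n\|\le1/2$ if $c$ is small enough. Outside $\cQ_n\cup\cQ'$ we have $\rho_i=r_i=r_i^\circ$. By (i), (ii), Lemma \ref{lem:U} and subadditivity of $\omega_n$,
\begin{equation}\label{eq:Ubound}
\Big|B'\Big(U_n-H^{-1}\frac1n\sum_iX_i\eps_i^\circ\Big)\Big|\le2\kappa_{B'}\{(1+\eta)\omega_n(\alpha_n)+D\alpha_n\}+C\kappa_{B'}\omega_n(x/n).
\end{equation}
Since $D\le h_n^{-1}(1)$, we have $D\alpha_n\le\omega_n(\alpha_n)$. With (iii) this gives $|B'U_n|\le C\kappa_{B'}e_n(x)$. Then \eqref{eq:solve} gives $|\hth_n-\theta^*|\le C\kappa_Ie_n(x)$, and \eqref{eq:E} gives
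\begin{equation}\label{eq:second}
|BE_n(\hth_n-\theta^*)|\le C\kappa_BK(\alpha_n+\sqrt{x/n})\,e_n(x).
\end{equation}
The theorem follows from $\hth_n-\theta^*=-U_n-E_n(\hth_n-\theta^*)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Apply Theorem \ref{thm:rate} with $B=I$, $q=\min(p,2)$ and $x=(\nu+1)\log n$. The failure probabilities for $n\ge n_0$ sum to $O(n_0^{-\nu})$. The term $a_nx/n=O(\log^2n/n)$ is absorbed by the first term of the bound.
\end{proof}

\subsection{Proof of Results in Section \ref{sec:baha}}

\begin{proof}[Proof of Theorem \ref{thm:baha}]
(a) This time take $r_i^\circ=T_{\tau_0i}(r_i)$, so that $\rho_i=r_i^\circ$ outside $\cQ_n$. By the Borel--Cantelli lemma, $\Xi=\sum_{i\ge1}|r_i-r_i^\circ|$ is almost surely finite. Fix $n_*$ at which Condition \ref{c:tail} holds. A stationary mixing sequence is ergodic, so for $n\ge n_*$,
\begin{equation}\label{eq:erg}
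\frac1n\sum_{i\le n}h_n(|r_i^\circ|)\le\frac1n\sum_{i\le n}h_{n_*}(|r_i|)\longrightarrow\E h_{n_*}(|r_1|)\le1\quad\text{almost surely}.
\end{equation}
Hence, almost surely, Lemma \ref{lem:U} applies for all large $n$ and all contaminations. For $B'\in\{B,I\}$ it gives
\begin{equation}\label{eq:Uas}
\Big|B'\Big(U_n-H^{-1}\frac1n\sum_iX_i\eps_i\Big)\Big|\le\kappa_{B'}\{2(1+\eta)\omega_n(\alpha_n)+2D\alpha_n+\Xi/n\}.
\end{equation}
We have $\alpha_n=o(1)\,\omega_n(\alpha_n)$, because $\omega_n(u)/u\ge h_1^{-1}(1/u)\to\infty$ as $u\to0$. By \eqref{eq:covineq}, both $n^{-1}\sum_iX_i\eps_i$ and $H_n-H$ are $O_{\Pp}(n^{-1/2})$. Thus $\|E_n\|=O_{\Pp}(\alpha_n+n^{-1/2})=o_{\Pp}(1)$, and \eqref{eq:solve} gives
\[
|E_n(\hth_n-\theta^*)|=O_{\Pp}(\alpha_n+n^{-1/2})\,O_{\Pp}\{n^{-1/2}+\omega_n(\alpha_n)\}=O_{\Pp}(1/n)+o_{\Pp}(1)\,\omega_n(\alpha_n).
\]
Inserting this and \eqref{eq:Uas} into \eqref{eq:solve} proves \eqref{eq:main}. The limit \eqref{eq:clt} follows from the case $B=I$, the central limit theorem quoted above and the Cram\'er--Wold device.

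(b) Use the proof of Theorem \ref{thm:rate} with $x=\log(12/\xi)$, and note that $e_n(x)\le xe_n(1)$ and $\omega_n(x/n)\le x\omega_n(1/n)$. By \eqref{eq:trunc} and Markov's inequality, $n^{-1}\sum_i|\eps_i-\eps_i^\circ|\le2A\omega_n(x/n)/\xi$ with probability at least $1-\xi/2$. Insert this bound, \eqref{eq:Ubound} and \eqref{eq:second} into \eqref{eq:solve}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:count}]
Write $k=k_n$ and $d_\ell=t_{\ell+1}-t_\ell$. Let $r_i^\circ$ and $\Xi$ be as in the proof of Theorem \ref{thm:baha}(a). Let $N_\ell^\circ,S_\ell^\circ$ be the sums \eqref{eq:sums} formed from $(X_i,r_i^\circ)$, so that $|N_\ell-N_\ell^\circ|\le kd_\ell$.

If $\lambda_\ell=1$, then $N_\ell^\circ>kd_\ell$ and $|H^{-1}(S_\ell-S_\ell^\circ)|\le2\kappa_Ikd_\ell$. If $\lambda_\ell=0$, then $N_\ell^\circ\le3kd_\ell$ and $|H^{-1}S_\ell^\circ|\le\kappa_IN_\ell^\circ$. In both cases
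\[
|H^{-1}(\lambda_\ell S_\ell-S_\ell^\circ)|\le3\kappa_I\min(kd_\ell,N_\ell^\circ).
\]
For $M\ge\tau_0$, split the sum over $\ell$ at a grid point in $[M,(1+\eta)M]$. This gives
\[
\Big|H^{-1}\Big(G_n-\frac1n\sum_iX_ir_i^\circ\Big)\Big|\le3\kappa_I\Big\{(1+\eta)\frac{kM}n+\frac1n\sum_i(|r_i|-M)_+\Big\}.
\]
Put $\psi_n=(k/n)^{1-1/p}$ and take $M=\zeta(n/k)^{1/p}$ with $\zeta>0$ fixed. The first term in braces is $(1+\eta)\zeta\psi_n$. The second has mean at most $M^{1-p}\E|r_1|^p\mathbf 1\{|r_1|>M\}=o(\psi_n)$. Since $\zeta$ is arbitrary, the left side is $o_{\Pp}(\psi_n)$.

Both $\alpha_n$ and $\Xi/n$ are $o_{\Pp}(\psi_n)$. So \eqref{eq:Hdiff} and \eqref{eq:U} give $U_n=H^{-1}n^{-1}\sum_iX_i\eps_i+o_{\Pp}(\psi_n)$. The last term in \eqref{eq:solve} is $O_{\Pp}\{(k/n+n^{-1/2})(n^{-1/2}+\psi_n)\}=o_{\Pp}(\psi_n)$. Finally, $k=O(n^{(p-2)/(2p-2)})$ is equivalent to $\psi_n=O(n^{-1/2})$.
\end{proof}

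\subsection{Proof of Results in Section \ref{sec:lower}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) Let $s^\circ$ maximize $|BH^{-1}\phi(s)|$, and let $\pi^\circ>0$ be its stationary probability. Put
\[
u=\alpha_n(1-m_n^{-1/4}),\qquad M=h^{-1}(1/\alpha_n)-\tau_0 .
\]
Then $Mu=\{1+o(1)\}\omega(\alpha_n)$, which tends to zero because $h(t)/t\to\infty$. Let $I_i$ be the product of $\mathbf 1\{s_i=s^\circ\}$ and an independent Bernoulli$(u/\pi^\circ)$ variable. Define $P_n^\pm$ by $b_i^\pm=\pm MI_i$. The two targets are
\[
\theta^\pm=\pm Mu\,H^{-1}\phi(s^\circ).
\]
In particular $D\to0$. For large $n$ we get $|\eps_i^\pm|+D\le MI_i+2D\le MI_i+\tau_0$, and hence $\E h(|\eps_i^\pm|+D)\le u/\alpha_n\le1$. So Condition \ref{c:tail} holds.

The count $N=\sum_{i\le n}I_i$ has mean $nu=m_n-m_n^{3/4}$ and variance at most $4\Gamma m_n$. Thus $N/(nu)\to1$ in probability and $\Pp(N\le m_n)\to1$. Under $P_n^+$, let the adversary reverse the signs of the first $m_n$ nonzero rewards. On $\{N\le m_n\}$ the result is the clean sample from $P_n^-$, so the estimator takes the same value on both samples. (For a randomized estimator, use the same randomization.) Moreover,
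\[
H^{-1}\frac1n\sum_iX_i\eps_i^\pm=\Big(H^{-1}H_n-\frac N{nu}I\Big)\theta^\pm=o_{\Pp}(Mu).
\]
By \eqref{eq:R}, $|B(R_n^--R_n^+)|=|B(\theta^+-\theta^-)|+o_{\Pp}(Mu)=\{2+o_{\Pp}(1)\}\kappa_B\omega(\alpha_n)$. The triangle inequality finishes the proof.

(b) The hypothesis says that $\sqrt n\,\alpha_n^{1-1/p}$ is unbounded. We can therefore choose $n_1<n_2<\cdots$ such that
\[
u_k=\min(\alpha_{n_k}/2,\,2^{-k-1})\qquad\text{satisfies}\qquad \sqrt{n_k}\,u_k^{1-1/p}\ge k2^k .
\]
Since $p\ge2$, this also forces $m_{n_k}\to\infty$. Put $M_k=(2^{-k}/u_k)^{1/p}$. Then $\sum_ku_kM_k^p=1$ and $\sqrt{n_k}\,u_kM_k\ge k$. For a sign sequence $\chi\in\{-1,1\}^{\mathbb N}$ define
\[
F_\chi=\Big(1-\sum_ku_k\Big)\frac{\delta_{-1}+\delta_1}2+\sum_ku_k\delta_{\chi_kM_k},
\]
where $\delta_t$ is the point mass at $t$. Let $\iota(s)\in\{-1,1\}$ be a sign of $v^\top H^{-1}\phi(s)$. Take $b_i=\iota(s_i)Y_i$, where the $Y_i$ are i.i.d.\ with law $F_\chi$ and independent of the chain. The conditional $p$-th moment of $\eps_i$ is bounded, and
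\[
v^\top\theta^*_\chi=\mu\sum_k\chi_ku_kM_k,\qquad \mu=\E|v^\top H^{-1}X_1| .
\]
Here $\mu>0$, because $\E\,v^\top H^{-1}X_1Z_1^\top=v^\top\ne0$.

At sample size $n_k$, replace each $Y_i$ by $-\chi_kM_k$ independently with probability $u_k/(1+u_k)$. At other sample sizes use no contamination. The observed $Y_i$ have law $(F_\chi+u_k\delta_{-\chi_kM_k})/(1+u_k)$, which does not depend on $\chi_k$. Reversing $\chi_k$ moves $v^\top\theta^*_\chi$ by $2\mu u_kM_k$. Therefore the probabilities
\[
p_k(\chi)=\Pp_\chi\{|v^\top(\hth_{n_k}-\theta^*_\chi)|\ge\mu u_kM_k\}
\]
sum to at least $1$ over the two values of $\chi_k$. If $\chi$ has independent uniform signs, then $\E p_k(\chi)\ge1/2$ for all $k$. By Fatou's lemma applied to $1-p_k$, there is a fixed $\chi$ with $\limsup_kp_k(\chi)\ge1/2$.

The number of replacements is binomial with mean at most $m_{n_k}/2$. Stopping after $m_{n_k}$ replacements therefore changes $p_k(\chi)$ by $o(1)$. Since $\sqrt{n_k}\,u_kM_k\to\infty$, the claim follows.
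\end{proof}

\subsection{Proof of Results in Section \ref{sec:infer}}

\begin{proof}[Proof of Theorem \ref{thm:cov}]
Constants in this proof may depend on the clean law. Let $g_i=X_iT_{u_i}(\eps_i)$, and let $\Sigma_n^\circ$ be \eqref{eq:sig} with $g_i$ in place of $\widehat g_i$.

We first compare $\widehat\Sigma_n$ with $\Sigma_n^\circ$. Put $n_1=\lceil\sqrt n+8Km_n\rceil$. By \eqref{eq:erg} and the ergodic theorem, with probability tending to one, all $i\ge n_1$ satisfy
\[
\sum_{j\le i}h_i(|T_{\tau_0j}(r_j)|)\le(1+\eta)i,\qquad \|H^{-1}(H_i-H)\|\le1/4 .
\]
For $n_1\le i\le n$ there are at most $m_n$ outliers up to time $i$. So \eqref{eq:Hdiff} gives $\|E_i\|\le1/4+2Km_n/i\le1/2$. Also $\tau_0m_n/i\le\omega_i(m_n/i)\le(n/i)\omega_n(\alpha_n)$. Using \eqref{eq:solve} and \eqref{eq:Uas} at time $i$,
\[
|\hth_i-\theta^*|\le C\Big\{\Big|\frac1i\sum_{j\le i}X_j\eps_j\Big|+\frac ni\,\omega_n(\alpha_n)+\frac\Xi i\Big\}.
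\]
The first term in braces has mean $O(i^{-1/2})$. For $i>n_1$ outside $\cQ_n$ we have $|\widehat g_i-g_i|\le C|\hth_{i-1}-\theta^*|$. For all $i\le n$ we have $|\widehat g_i|+|g_i|\le C\log n$. Summing over $i$ gives
\[
\frac1n\sum_{i\le n}|\widehat g_i-g_i|=O_{\Pp}\big[\{n^{-1/2}+\omega_n(\alpha_n)\}\log n\big].
\]
Each index occurs in $O(\log n)$ products in \eqref{eq:sig}, and the other factor is $O(\log n)$. Hence
\[
\|\widehat\Sigma_n-\Sigma_n^\circ\|=O_{\Pp}\big[\{n^{-1/2}+\omega_n(\alpha_n)\}\log^3n\big]=o_{\Pp}(1).
\]

Next, the $i$-th summand of $\Sigma_n^\circ$ is $O(\log^3n)$ and depends only on $W_{i-\lfloor\log i\rfloor},\dots,W_i$. By \eqref{eq:covineq}, each entry of $\Sigma_n^\circ$ has variance $O(\log^7n/n)$.

It remains to find the limit of the mean. Since $\E X_i\eps_i=0$, we have $|\E g_i|\le C\E\eps_1^2/u_i$. Thus $\sum_{0\le k\le\log i}|\E g_i||\E g_{i-k}|=O(1/\log i)$. For fixed $k$, $\mathrm{Cov}(g_i,g_{i-k})\to\Sigma_k$ as $i\to\infty$, because $\|g_i-X_i\eps_i\|_2\to0$. By \eqref{eq:covineq}, these covariances are bounded by the summable sequence $C\varphi(k)^{1/2}$. By dominated convergence the mean of the $i$-th summand tends to $\Sigma$, and so $\E\Sigma_n^\circ\to\Sigma$.

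This proves consistency. The coverage statement follows from \eqref{eq:clt}, the convergence $\hH_n\to H$ in probability, and Slutsky's lemma.
\end{proof}

\end{document}
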